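\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PN}{\mathcal{P}_{\rm N}}
\newcommand{\PW}{\mathcal{P}_{\rm W}}
\newcommand{\PS}{\mathcal{P}_{\rm S}}
\newcommand{\aN}{a_{\rm N}}
\newcommand{\aR}{a_{\rm R}}
\newcommand{\eps}{\varepsilon}

\title{The price of adaptation to sparsity for extreme quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We estimate a sparse vector of $n$ quantiles of level $\tau$ under the quantile loss,
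allowing $\tau$ to approach $0$ or $1$. For a fixed level, the minimax rate is known to be
attainable without knowledge of the sparsity. We show that this fails for extreme levels,
by a factor that can be a power of $n$. The minimax risk and the \emph{price of adaptation}
are determined up to absolute constants, for all $n$ and $\tau$, in two settings:
independent normal noise, and possibly dependent noise that is sub-gaussian around a known
center. Let $K$ be the ratio of the larger to the smaller slope of the loss, and suppose
that $K\le n$. In the normal setting, adaptation is possible if and only if
$K=O((n\log n)^{1/4})$. In the sub-gaussian setting, it is possible if and only if
$K=O(1)$, even if the errors are uncorrelated with known normal marginals.
\end{abstract}

\section{Introduction}

A basic fact about sparse `signal+noise' models is that the sparsity need not be known.
Under the usual global losses, the minimax rates of \cite{DJ} are attained adaptively by
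penalization, empirical Bayes and FDR thresholding; see \cite{BM}, \cite{JS}, \cite{ABDJ}.
Uncertainty quantification behaves differently. A signal spread thinly over many coordinates
cannot be told from zero, and such \emph{deceptive} parameters rule out confidence sets that
are both honest and fully adaptive; see \cite{Li}, \cite{Baraud}, \cite{BN}.

Belitser, Serra and Vegelien \cite{BSV} brought this theory to the \emph{many quantiles model},
where $\theta_i$ is the $\tau$-quantile of the observation $X_i$, $i=1,\ldots,n$, and the
error is measured by the asymmetric quantile loss. They allow non-normal and dependent noise,
and prove an oracle inequality for a penalized projection estimator. It yields the rate
$s\log^{1/2}(en/s)$ over $s$-sparse vectors, for all $s$ at once. The level $\tau$ is fixed
in their work, and their constants depend on it. Yet quantiles are often used to describe
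tails, and then $\tau$ is close to $0$ or $1$. We ask how far their estimation results can
be improved when the dependence on $\tau$ is taken into account. The relevant quantity is
the \emph{asymmetry} of the loss,
\[
K=\max\big\{\tfrac{\tau}{1-\tau},\tfrac{1-\tau}{\tau}\big\}.
\]

The first part of the answer concerns \emph{known sparsity}. Here the rate of \cite{BSV} can
be improved by a factor as large as $K/\log^{1/2}(eK)$. If $s$ exceeds $n/K$, an optimal
estimator shifts all coordinates by a safety margin, in the direction in which errors
are cheap.

The second part concerns \emph{adaptation}. The margin is wasteful if $\theta$ is very
sparse, and indispensable if $\theta$ has many small coordinates. The data may be unable to
separate these two cases, so deceptive parameters become an obstacle already for point
estimation. We define the price of adaptation as the smallest factor by which a single
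estimator must exceed the minimax rate at some sparsity, and we find its exact order.
For $K=n^\gamma$, $\gamma\in[0,1]$, it is, up to logarithmic factors,
\[
n^{\min\{\gamma,\,1-\gamma\}}\quad\text{for robust noise},\qquad
n^{\min\{(\gamma-1/4)_+,\,1/4,\,1-\gamma\}}\quad\text{for independent normal noise}.
\]
By robust noise we mean possibly dependent noise that is sub-gaussian around a known center
(Condition S below). It satisfies the noise condition of \cite{BSV} with absolute constants.

Apart from \cite{BSV}, the closest work we know of is the following. Empirical Bayes
prediction of many normal observations under the check loss is studied in \cite{MBR}, with
the asymmetry assumed to be bounded. Unequal weights for the two kinds of error appear in
sparse classification, where \cite{BCFG} and \cite{NR} give conditions for the asymptotic
optimality of FDR thresholding. A polynomial price of adaptation is found in \cite{ACR} for
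multiple testing with strong signals. For the squared loss and strongly equicorrelated
noise, \cite{KG} shows that adaptation can fail in expectation while remaining possible in
probability. The failure described here occurs for a convex additive loss, with independent
normal noise of known variance, and also in probability. To our knowledge, neither this
failure nor the rates below have been established before.

Several of our tools are borrowed. The main lower bound is a constrained risk inequality in
the spirit of \cite{BL}. In the normal case we combine it with the random sign priors of
minimax testing, see \cite{IS}. These priors also give the detection radius $n^{3/4}$ in the
$\ell_1$-norm, see \cite{KMWB} for a recent account. Hiding a sparse signal in an unknown
noise law is an idea used in \cite{CCNT}. Our adaptive procedure duplicates the sample by
adding and subtracting noise, as in \cite{CL}, \cite{MBR}, and it uses a bounded statistic
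of the kind employed in \cite{CV} for testing sparsity.

Our contributions are as follows.
\begin{itemize}
\item For both kinds of noise, we find the minimax risk over $s$-sparse vectors up to
absolute constants, for all $n$, $s$ and $\tau$.
\item For robust noise, we find the price of adaptation up to absolute constants.
If $K\le n^{1/2}$, it cancels the largest gain available for known sparsity, and a
recentered median version of the procedure of \cite{BSV} is optimal.
\item For independent normal noise, we also find the price up to absolute constants, and we
attain it by an estimator with a data-driven margin. Adaptation is free up to
$K\asymp(n\log n)^{1/4}$.
\item The polynomial lower bounds persist in probability. Moreover, for robust noise, no
estimator satisfying an oracle inequality of the type proved in \cite{BSV} can improve on
the rate $s\log^{1/2}(en/s)$, for any $s$ and $\tau$.
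\end{itemize}

Section \ref{sec_prelim} describes the model and the estimators. The theorems are stated
and discussed in Section \ref{sec_main}, and proved in Section \ref{sec_proofs}.

\section{Model formulation and preliminaries}
\label{sec_prelim}

For a known $\tau\in(0,1)$, we observe
\begin{equation}
\label{model}
X_i=\theta_i+\xi_i,\qquad \Pb(\xi_i\le0)=\tau,\qquad i\in[n]=\{1,\ldots,n\}.
\end{equation}
As in \cite{BSV}, the loss of an estimator $\hat\theta$ is $\rho(\theta-\hat\theta)$, where
\[
\rho(x)=\sum_{i}\big(\tau (x_i)_++(1-\tau)(x_i)_-\big),\qquad y_\pm=\max\{\pm y,0\}.
\]
Put $\bar\tau=\min\{\tau,1-\tau\}=1/(K+1)$. We write $|x|$ and $\|x\|$ for the $\ell_1$- and
$\ell_2$-norms, $\Pj_Ix=(x_i1\{i\in I\})_{i\in[n]}$, and $\ell_0[s]$ for the set of vectors
with at most $s$ nonzero coordinates. Further,
\[
\lambda(s)=s\log(en/s),\qquad p(s)=s\log^{1/2}(en/s),\qquad \Lambda=\log(en),
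\]
with $\lambda(0)=p(0)=0$, and $\log_+x=(\log x)_+$. The standard normal density and
distribution function are $\varphi$ and $\Phi$. The symbols $\lesssim$, $\gtrsim$, $\asymp$
hide \emph{absolute} constants only, which in particular do not depend on $n$, $s$ or $\tau$.

A normal error with unit variance satisfies \eqref{model} exactly when its mean is
$-z_\tau$, where $z_\tau=\Phi^{-1}(\tau)$. We therefore recenter the data:
\[
Y_i=X_i+z_\tau=\theta_i+\eta_i,\qquad \eta_i=\xi_i+z_\tau .
\]
The following condition is of the type used in \cite{BN}.\smallskip\\
{\sc Condition S.} For all $I\subseteq[n]$, \ $\E\exp(\|\Pj_I\eta\|^2/4)\le 2^{|I|}$.
\smallskip

We consider three families of noise laws, $\PN\subseteq\PW\subseteq\PS$.
\begin{itemize}
\item $\PS$ (sub-gaussian noise) consists of all laws satisfying \eqref{model} and Condition S.
\item $\PW$ (white noise) consists of the laws in $\PS$ under which $\eta$ has
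$\mathrm{N}(0,1)$ marginals and is invariant under permutations and sign changes of its
coordinates. In particular, the errors are uncorrelated.
\item $\PN$ (normal noise) consists of the single law $\eta\sim\mathrm{N}(0,I_n)$.
\end{itemize}
For a noise law $\Pb$, we denote by $\Pb_\theta$ and $\E_\theta$ the probability and the
expectation at the parameter $\theta$. Condition S gives
$\Pb(|\eta_i|>x)\le2e^{-x^2/4}$, whence
\begin{equation}
\label{tail}
\E(|\eta_i|-x)_+\le 4e^{-x^2/4},\qquad x\ge0 .
\end{equation}

\begin{remark}
Every law in $\PS$ satisfies Condition C1 of \cite{BSV} with constants free of $\tau$:
\[
\Pb\big(\rho(\Pj_I\xi)>3p(|I|)+|I|^{1/2}M^{1/2}\big)\le e^{-M/4},\qquad I\subseteq[n],\ M\ge0.
\]
Indeed, $\rho(-z_\tau)=\bar\tau|z_\tau|\le\varphi(z_\tau)\le1$, so that
$\rho(\Pj_I\xi)\le|I|^{1/2}\|\Pj_I\eta\|+|I|$. By the Markov inequality,
$\Pb(\|\Pj_I\eta\|>2|I|^{1/2}+M^{1/2})\le e^{-M/4}$. Thus our lower bounds use only noise
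admitted in \cite{BSV}. We do not claim the upper bounds under Condition C1 alone.
\end{remark}

\begin{remark}
\label{rem_mix}
Let $g$ be a symmetric density with $g\le2\varphi$. Then the law of $\eta$ with density
\[
\tfrac12\,g^{\otimes n}+\tfrac12\,(2\varphi-g)^{\otimes n}
\]
belongs to $\PW$. Only Condition S needs checking. The integrals of $e^{x^2/4}$ against the
densities $g$ and $2\varphi-g$ are at least $1$ and add up to $2\sqrt2$, so both are less
than $2$.
\end{remark}

The rates will be expressed through the function
\[
\psi(v)=\min\{v,1\}\,(1+|\log v|)^{1/2},\quad v>0,\qquad \psi(0)=0,
\]
which is increasing and concave. Define
\begin{equation}
\label{rate}
r_\tau(s)=n\bar\tau\,\psi(Ks/n)\asymp
\begin{cases}
s\log^{1/2}(en\bar\tau/s), & s\le n\bar\tau,\\
n\bar\tau\log^{1/2}\big(es/(n\bar\tau)\big), & s\ge n\bar\tau.
\end{cases}
\end{equation}
Theorem \ref{th1} shows that this is the minimax rate over $\ell_0[s]$. Accordingly, the
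\emph{price of adaptation} for a family $\cP$ of noise laws is
\[
A(\cP)=\inf_{\hat\theta}\ \max_{s\in[n]}\ \sup_{\theta\in\ell_0[s]}\ \sup_{\Pb\in\cP}\
\frac{\E_\theta\rho(\theta-\hat\theta)}{r_\tau(s)} .
\]
The infimum is over all estimators, which may depend on $n$, $\tau$ and $\cP$.

We use three procedures. The first is the estimator of \cite{BSV} for the median, applied
to the recentered data:
\begin{equation}
\label{pen}
\hat\theta^{\rm pen}=\Pj_{\hat I}Y,\qquad
\hat I\in\arg\min_{I\subseteq[n]}\big\{|\Pj_{I^c}Y|+8p(|I|)\big\}.
\end{equation}
We describe the other two for $\tau\ge1/2$, when underestimation is the expensive error.
For $\tau<1/2$, apply them to $-Y$ and change the sign of the result.

For $u>0$, introduce a \emph{margin} and a \emph{threshold},
\[
h(u)=2\min\{u,1\}(1+\log_+u)^{1/2},\qquad t(u)=2\log_+^{1/2}(1/u).
\]
With $h(0)=0$, the function $h$ is increasing and concave, and
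$h(u)\le2\min\{u,\psi(u)\}$. For $u>0$ and $w\in(0,1]$, the second procedure
$\delta_{u,w}(Y)$ has the coordinates
\begin{equation}
\label{delta}
h(u)+\big(Y_i-t(u)\big)_+-\big(-Y_i-t(w)\big)_+,\qquad i\in[n].
\end{equation}

The third procedure $\hat\theta^{\rm N}$ is meant for normal noise. If $K>n^{7/8}$, put
$\hat\theta^{\rm N}=\delta_{K,1/K}(Y)$. If $K\le n^{7/8}$, we choose $u$ and $w$ from the
data. Let $W\sim\mathrm{N}(0,I_n)$ be independent of $Y$, let $Y'=(Y+W)/\sqrt2$ and
$Y''=(Y-W)/\sqrt2$, and put
\begin{gather*}
T=\sum_{i=1}^n\big(1-\sqrt2\,e^{-(Y''_i)^2/2}\big),\qquad \hat q=\max\{T,n^{1/2}\},\\
B=\max\Big\{1,\ \min\Big\{\frac{K^2}{n^{3/4}},\,n^{1/4},\,\frac nK\Big\}\Big\},\qquad
\tilde u=\frac{K\hat q}{nB},\qquad \hat w=\frac{\hat q^{\,2}}{Kn^2}.
\end{gather*}
As $\hat q\le n$, we have $\hat w\le1$. For $K<n^{1/2}$, define also
\begin{equation}
\label{nuD}
\nu=\log(en^{1/2}/K),\qquad D=7(n\nu)^{1/2}.
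\end{equation}
Let $\hat u=1/n$ if $K<n^{1/2}$ and $T<D$, and $\hat u=\tilde u$ otherwise. Finally,
\begin{equation}
\label{thetaN}
\hat\theta^{\rm N}=\sqrt2\;\E\big[\delta_{\hat u,\hat w}(Y')\,\big|\,Y\big].
\end{equation}

\section{Main results}
\label{sec_main}

Unless stated otherwise, $n\ge1$ and $\tau\in(0,1)$ are arbitrary. We begin with the case
of known sparsity.

\begin{theorem}[Minimax risk]
\label{th1}
Let $\PN\subseteq\cP\subseteq\PS$. Then, for every $s\in[n]$,
\[
\inf_{\hat\theta}\sup_{\theta\in\ell_0[s]}\sup_{\Pb\in\cP}
\E_\theta\rho(\theta-\hat\theta)\asymp r_\tau(s).
\]
The rate is attained by the estimator \eqref{delta} with $u=Ks/n$ and $w=s/(Kn)$.
\end{theorem}

For bounded $K$, the rate $r_\tau(s)$ is of the order $p(s)$ obtained in \cite{BSV}.
In general, the largest possible gain is
\begin{equation}
\label{gain}
\max_{s\in[n]}\frac{p(s)}{r_\tau(s)}\asymp\frac{K}{\log^{1/2}(eK)},
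\end{equation}
see \eqref{E2} below.

\begin{remark}
The lower bound displayed after Corollary 1 of \cite{BSV} carries the factor
$1/(1-\bar\tau)$. The comparison with the $\ell_1$-loss used there gives the factor
$\bar\tau$ instead. This makes no difference for a fixed level, but by Theorem \ref{th1}
the displayed form cannot hold uniformly in $\tau$.
\end{remark}

We turn to unknown sparsity, first for robust noise.

\begin{theorem}[Adaptation, robust noise]
\label{th2}
Let $\PW\subseteq\cP\subseteq\PS$. Then $A(\cP)\asymp\aR$, where
\[
\aR=\begin{cases}
\dfrac{K}{\log^{1/2}(eK)}, & K\le n^{1/2},\\[14pt]
\dfrac{\log^{1/2}(eK/n^{1/2})}{\psi(K/n)}, & K> n^{1/2}.
\end{cases}
\]
This order is attained by $\hat\theta^{\rm pen}$ in the first case, and by the estimator
\eqref{delta} with $u=K^2/n$ and $w=1/(Kn)$ in the second.
\end{theorem}

For $K\le n^{1/2}$, the price has the order of the gain \eqref{gain}. In this range the
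adaptive bound $p(s)$ of \cite{BSV} holds with an absolute constant, and no estimator
improves the order of its worst ratio to the minimax rate. This remains true for $\PW$,
where only the dependence between the errors is unknown. If the errors are known to be
independent and normal, one can do considerably better.

\begin{theorem}[Adaptation, normal noise]
\label{th3}
We have $A(\PN)\asymp\aN$, where
\[
\aN=\begin{cases}
1+\dfrac{K\log^{1/4}(en^{1/2}/K)}{n^{1/4}\log^{1/2}(en)}, & K< n^{1/2},\\[14pt]
\dfrac{n^{1/4}}{\log^{1/2}(en)}, & n^{1/2}\le K\le n^{3/4},\\[14pt]
\dfrac{\log^{1/2}(eK/n^{3/4})}{\psi(K/n)}, & K> n^{3/4}.
\end{cases}
\]
This order is attained by $\hat\theta^{\rm N}$.
\end{theorem}

\begin{corollary}
\label{cor1}
Let $n\to\infty$ and $\tau=\tau_n$, with $K=K_n\le n$.
\begin{itemize}
\item[(i)] For $\PW\subseteq\cP\subseteq\PS$, the price $A(\cP)$ stays bounded if and only
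if $K_n=O(1)$.
\item[(ii)] The price $A(\PN)$ stays bounded if and only if $K_n=O((n\log n)^{1/4})$.
\end{itemize}
\end{corollary}

For $K\ge n$, both prices are of the order $(1+\log n/\log(eK/n))^{1/2}$. They are bounded
again if $K\ge n^{1+c}$ for a fixed $c>0$, simply because $r_\tau(1)$ and $r_\tau(n)$ are
then comparable.

The bounds in \cite{BSV} are stated in probability, and in terms of the oracle rate
\[
r(\theta)=\min_{I\subseteq[n]}\big\{\rho(\Pj_{I^c}\theta)+\varkappa\,p(|I|)\big\},
\qquad\varkappa>0.
\]
The last theorem addresses these two formulations.

\begin{theorem}[Lower bounds in probability]
\label{th4}
(i) There is an absolute constant $c>0$ with the following property. Let $K\le n$, and
suppose that an estimator $\hat\theta$ satisfies
\[
\Pb_\theta\big(\rho(\theta-\hat\theta)\ge M r_\tau(s)\big)<c
\qquad\text{for all } s\in[n],\ \theta\in\ell_0[s],\ \Pb\in\cP.
\]
Then $M\gtrsim\Lambda^{-1/2}\min\{K,n/K\}$ if $\cP=\PW$, and
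$M\gtrsim\Lambda^{-1/2}\min\{K/n^{1/4},n^{1/4},n/K\}$ if $\cP=\PN$.

(ii) Let $\tau$ be arbitrary, and suppose that $\Pb_0(\hat\theta\ne0)\le1/160$ for all
$\Pb\in\PW$. Then, for every $s\in[n]$,
\[
\sup_{\theta\in\ell_0[s]}\sup_{\Pb\in\PW}
\Pb_\theta\big(\rho(\theta-\hat\theta)\ge \tfrac1{100}\,s\log^{1/2}(en/s)\big)\ge\tfrac1{160}.
\]
\end{theorem}

Since $r(0)=0$, the assumption in (ii) follows from any oracle inequality of the form
$\Pb_\theta(\rho(\theta-\hat\theta)>Mr(\theta))\le1/160$, valid for all $\theta$ and all
$\Pb\in\PW$, however large $M$ is. For a fixed level, such an inequality implies the minimax
rate in probability. For robust noise and $K\to\infty$, it excludes that rate at $s=n$.

\begin{remark}
The excessive bias restriction of \cite{BSV} requires
$\rho(\Pj_{I_o^c}\theta)\le C\,p(|I_o|)$, where $I_o$ attains the minimum in $r(\theta)$.
Our lower bounds for $K\le n^{1/2}$ in Theorem \ref{th2} and for $K\le n^{3/4}$ in Theorem
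\ref{th3} compare zero with vectors in $[-1,1]^n$. If $\varkappa\ge1$, every nonzero vector
in this cube has $I_o=\varnothing$, and so violates the restriction for every $C$. Thus the
parameters that obstruct adaptive estimation here are among those removed in \cite{BSV} to
obtain coverage.
\end{remark}

\section{Proofs}
\label{sec_proofs}

The upper bounds use only Condition S or normality, and the lower bounds use only laws from
$\PW$. All of these are invariant under $\eta\mapsto-\eta$, while changing the signs of
$\theta$ and $\hat\theta$ exchanges $\tau$ and $1-\tau$ in the loss. We may therefore assume
that $\tau\ge1/2$. We divide the loss and the rate by $\bar\tau$ and work with
\[
L(\theta,\hat\theta)=\sum_{i=1}^n\big(K(\theta_i-\hat\theta_i)_++(\hat\theta_i-\theta_i)_+\big),
\qquad R(s)=n\psi(v),\qquad v=\frac{Ks}{n}\le K.
\]
Note that $R(1)=n\psi(K/n)\ge1$, $R(n)=n\log^{1/2}(eK)$, $\aR\ge1$ and $\aN\gtrsim1$.

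We need three elementary relations:
\begin{gather}
\label{E1}
s\log^{1/2}(eKn/s)\le R(s),\\
\label{E2}
\frac{Kp(s)}{R(s)}\le\frac{K}{\log^{1/2}(eK)},\quad\text{with equality for } s=n,\\
\label{E3}
\log^{1/2}(eK)\le2n^b\,\psi(K/n)\quad\text{if } b\in\{\tfrac14,\tfrac12\}\text{ and }K\ge n^{1-b}.
\end{gather}
We repeatedly use that $x+\log y\le x\log(ey)\le xy$ for $x,y\ge1$.
The left side of \eqref{E1} equals $n(v/K)\log^{1/2}(eK^2/v)$. Here $\log(eK^2/v)$ is at
most $K^2\log(e/v)$ if $v\le1$, and at most $(K/v)^2\log(ev)$ if $v\ge1$. This gives
\eqref{E1}. If $v\le1$, the square of the left side of \eqref{E2} is
$\log(eK/v)/\log(e/v)\le\log(eK)\le K^2/\log(eK)$. If $1\le v\le K$, it is the product of
the nondecreasing functions $v/\log(ev)$ and $v\log(eK/v)$, and so is largest at $v=K$.
In \eqref{E3}, if $K\le n$, then $n^b\psi(K/n)\ge\log^{1/2}(en^b)\ge\Lambda^{1/2}/2$.
If $K\ge n$, then $\log(eK)\le\Lambda\log(eK/n)\le2n^{1/2}\psi^2(K/n)$.

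The first lemma bounds the risk of the estimator \eqref{delta} in terms of
\[
q=q(\theta)=\sum_{i=1}^n\big(1-e^{-\theta_i^2/4}\big).
\]
Clearly, $q\le s$ for $\theta\in\ell_0[s]$.

\begin{lemma}
\label{lem1}
Let Condition S hold, $\theta\in\ell_0[s]$, $u>0$ and $w\in(0,1]$. Then
\[
\E_\theta L\big(\theta,\delta_{u,w}(Y)\big)\lesssim nh(u)+G(u)+H(w),
\]
where $G(u)=K\min\{q/u,\ (sq)^{1/2}+q\,t(u)\}$ and $H(w)=Knw+s+q\,t(w)$.
\end{lemma}

\begin{proof}
Write the $i$th coordinate of the estimator as $b_i-c_i$, where $b_i=h(u)+(Y_i-t(u))_+$ and
$c_i=(-Y_i-t(w))_+$. With $\theta_i^\pm=(\theta_i)_\pm$, the loss in this coordinate is at most
\[
(b_i-\theta_i^+)_++K(c_i-\theta_i^-)_++K(\theta_i^+-b_i)_++(\theta_i^--c_i)_+ .
\]
The first term is at most $h(u)+(|\eta_i|-t(u))_+$. By \eqref{tail}, its expectation is at
most $h(u)+4\min\{u,1\}\le3h(u)$. Likewise, the second term has expectation at most $4Kw$.
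For the remaining two terms,
\[
(\theta_i^+-b_i)_+\le\big(\min\{|\theta_i|,t(u)+|\eta_i|\}-h(u)\big)_+,\qquad
(\theta_i^--c_i)_+\le\min\{|\theta_i|,t(w)+|\eta_i|\}.
\]
Let $J=\{i:|\theta_i|>1\}$. Since $\min\{x^2,1\}\le5(1-e^{-x^2/4})$, we have
$|J|+\sum_{i\notin J}\theta_i^2\le5q$. By the Cauchy--Schwarz inequality, \eqref{tail} and
$q\le s$, for every $x\ge0$,
\[
\sum_i\E\min\{|\theta_i|,x+|\eta_i|\}\le(5sq)^{1/2}+5q(x+4)\lesssim(sq)^{1/2}+qx .
\]
It remains to show that $\sum_i\E(\theta_i^+-b_i)_+\lesssim q/u$. Let $u\le1$, so that
$h(u)=2u$ and $t(u)\le2/u$. Using $(x-2u)_+\le x^2/(8u)$ for $i\notin J$, we bound the sum
by $5q/(8u)+5q(t(u)+4)\lesssim q/u$. Now let $u>1$, so that $t(u)=0$ and $h(u)>2$. Only the
indices in $J$ contribute, and by \eqref{tail} each contributes at most
$4e^{-h(u)^2/4}\le4/u$.
\end{proof}

The second lemma shows that a small loss at zero forces a large loss elsewhere.

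\begin{lemma}
\label{lem2}
Let $\mu>0$, and consider one of the two cases
\begin{itemize}
\item[(N)] $\cP=\PN$, \ $\eps\in(0,1]$, \ $V=\exp\{n\eps^2(\cosh(\mu^2)-1)\}$;
\item[(W)] $\cP=\PW$, \ $\eps=e^{-\mu^2}/3$, \ $V=1$.
\end{itemize}
There is an absolute constant $c>0$ such that every estimator $\hat\theta$ satisfies
\[
\sup_{\Pb\in\cP}\E_0L(0,\hat\theta)\ge\frac{cn\mu}{V}\qquad\text{or}\qquad
\sup_{\theta\in\mathbb{R}^n}\sup_{\Pb\in\cP}\E_\theta L(\theta,\hat\theta)
\ge cKn\eps\mu e^{-2\mu^2}.
\]
If in addition $\mu\le1$, $V\le e$ and $n\eps\ge1/9$, then there are $\Pb\in\cP$ and
$\theta\in\mathbb{R}^n$ such that
\[
\Pb_0\big(L(0,\hat\theta)\ge cn\mu\big)\ge c\qquad\text{or}\qquad
\Pb_\theta\big(L(\theta,\hat\theta)\ge cKn\eps\mu\big)\ge c .
\]
\end{lemma}

\begin{proof}
Let $g$ be the $\mathrm{N}(0,\sigma^2)$ density, with $\sigma^2=1$ in case (N) and
$\sigma^2=1/2$ in case (W). Let $\Q$ be the joint law of $(\theta,Y)$ when the $\theta_i$
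are drawn independently, taking the values $0,\mu,-\mu$ with probabilities
$1-\eps,\eps/2,\eps/2$, and $Y-\theta$ is independent of $\theta$ with density
$g^{\otimes n}$. Under $\Q$, the vector $Y$ has density $f^{\otimes n}$, where
\[
f=(1-\eps)g+\tfrac\eps2\big(g(\cdot-\mu)+g(\cdot+\mu)\big).
\]
Let $\Q_{i,x}$ be the law of $Y$ obtained by replacing the $i$th factor of $f^{\otimes n}$
with $g(\cdot-x)$. Let $\Q_0$ have density $\varphi^{\otimes n}$ in case (N) and
$f^{\otimes n}$ in case (W).

We claim that there are $\Pb,\Pb'\in\cP$ such that, for all measurable $F\ge0$,
\begin{equation}
\label{dom}
\E_0F(0,Y)\ge\tfrac12\E_{\Q_0}F(0,Y),\qquad
\max_{\theta\in\{0,\pm\mu\}^n}\E'_\theta F(\theta,Y)\ge\tfrac12\E_\Q F(\theta,Y).
\end{equation}
This is obvious in case (N). In case (W), we have $g(y-x)\le\sqrt2e^{x^2}\varphi(y)$ for all
$x,y$. Hence $g\le2\varphi$ and $f\le\sqrt2(1+\eps e^{\mu^2})\varphi\le2\varphi$. Take for
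$\Pb$ and $\Pb'$ the laws of Remark \ref{rem_mix} built from $f$ and $g$, respectively.

Introduce the events $E_i=\{\hat\theta_i>\mu/2\}$ and the counts
\[
N_0=\sum_i1_{E_i},\qquad N_1=\sum_i1\{\theta_i=\mu\}1_{E_i^c}.
\]
Then $L(0,\hat\theta)\ge\mu N_0/2$ and $L(\theta,\hat\theta)\ge K\mu N_1/2$. In view of
\eqref{dom}, the first assertion follows once we show that
\begin{equation}
\label{dich}
\E_{\Q_0}N_0\ge\frac n{4V}\qquad\text{or}\qquad\E_\Q N_1\ge\frac{n\eps}8e^{-2\mu^2}.
\end{equation}
Suppose that the first inequality fails. In case (N),
\[
\int\Big(\frac{d\Q_{i,0}}{d\Q_0}\Big)^2d\Q_0=\big(1+\eps^2(\cosh(\mu^2)-1)\big)^{n-1}\le V,
\]
so $\Q_{i,0}(E_i)\le(V\Q_0(E_i))^{1/2}$ by the Cauchy--Schwarz inequality. In case (W), the
bound $f\ge2g/3$ gives $\Q_{i,0}(E_i)\le\frac32\Q_0(E_i)$. Averaging over $i$, with the
Jensen inequality in case (N), we get $n^{-1}\sum_i\Q_{i,0}(E_i^c)\ge1/2$ in both cases.
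Again by the Cauchy--Schwarz inequality,
$\Q_{i,0}(E_i^c)^2\le e^{\mu^2/\sigma^2}\Q_{i,\mu}(E_i^c)$. Therefore
\[
\E_\Q N_1=\frac\eps2\sum_i\Q_{i,\mu}(E_i^c)
\ge\frac\eps2e^{-2\mu^2}\sum_i\Q_{i,0}(E_i^c)^2\ge\frac{n\eps}8e^{-2\mu^2},
\]
which proves \eqref{dich}.

For the second assertion, note that $N_0\le n$, and that under $\Q$ the count $N_1$ is at
most a $\mathrm{Bin}(n,\eps/2)$ variable. As $n\eps\ge1/9$, this gives
$\E_\Q N_1^2\lesssim(n\eps)^2$. By the Paley--Zygmund inequality, \eqref{dich} implies that
$\Q_0(N_0\ge n/(8e))\gtrsim1$ or $\Q(N_1\ge n\eps/(16e^2))\gtrsim1$. Now apply \eqref{dom}
to indicators.
\end{proof}

Since $0\in\ell_0[1]$ and $\ell_0[n]=\mathbb{R}^n$, we may divide the two risk bounds of
Lemma \ref{lem2} by $R(1)$ and $R(n)$. In both cases of the lemma, we obtain
\begin{equation}
\label{LB}
A(\cP)\gtrsim\mu\min\Big\{\frac1{V\psi(K/n)},\ \frac{K\eps e^{-2\mu^2}}{\log^{1/2}(eK)}\Big\}.
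\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
For the upper bound, apply Lemma \ref{lem1} with $u=v$ and $w=s/(Kn)$. We have
$nh(v)\le2R(s)$, and $H(w)\lesssim R(s)$ by \eqref{E1}. If $v\le1$, then
$G(v)\le Ks(1+t(v))\lesssim R(s)$. If $v>1$, then $G(v)\le Ks/v=n\le R(s)$.

For the lower bound, let the noise be normal. Put $m=\lfloor n/s\rfloor$, $x=K/m$ and
$\mu=(1+|\log x|)^{1/2}$. Choose $s$ disjoint blocks of $m$ coordinates, and let $\theta$
vanish outside them. The blocks are drawn independently. With probability $1/2$ a block is
zero, and otherwise it has a single nonzero entry $\mu$ at a uniformly chosen position.
This prior is supported on $\ell_0[s]$.

Fix a coordinate $i$ in some block, and condition on the values of $\theta$ in the other
blocks. Let $f_0$ be the density of $Y$ when the block is zero, and $f_1$ its density when
$\theta_i=\mu$. Coordinate $i$ contributes to the conditional Bayes risk at least
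\[
\frac12\int\big[(\hat\theta_i)_+f_0+x(\mu-\hat\theta_i)_+f_1\big]
\ge\frac\mu2\int\min\{f_0,xf_1\}.
\]
Here $f_1/f_0=\exp(\mu Y_i-\mu^2/2)$ and $|\log x|=\mu^2-1$. If $x\le1$, the event
$\{xf_1\le f_0\}$ has probability $\Phi(\mu/2-1/\mu)\ge\Phi(-1/2)$ under $f_1$. If $x\ge1$,
the event $\{f_0\le xf_1\}$ has this same probability under $f_0$. So the contribution is
$\gtrsim\mu\min\{x,1\}=\psi(x)$. There are $sm\ge n/2$ such coordinates, and $x\ge v$.
Hence the Bayes risk is $\gtrsim R(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We start with the lower bound, for which it is enough to take $\cP=\PW$. In \eqref{LB} we
then have $V=1$ and $\eps e^{-2\mu^2}=e^{-3\mu^2}/3$. If $K\le n^{1/2}$, take $\mu=1$ and
note that $\psi(K/n)\le\psi(1/K)=1/\aR$. If $K>n^{1/2}$, take $3\mu^2=\log(eK/n^{1/2})$.
The second entry of the minimum is then $n^{1/2}/(3e\log^{1/2}(eK))$, which is
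$\gtrsim1/\psi(K/n)$ by \eqref{E3}. In both cases, $A(\PW)\gtrsim\aR$.

For the upper bound, assume Condition S and let $\theta\in\ell_0[s]$ have support $S$.
We first adapt the argument of \cite{BSV} to bound the expected loss of
$\hat\theta^{\rm pen}$. Let $\Delta=\max_I\{|\Pj_I\eta|-4p(|I|)\}\ge0$. For $|I|=k\ge1$,
Condition S gives
\[
\E\big(|\Pj_I\eta|-4p(k)\big)_+\le k^{1/2}\,\E\big(\|\Pj_I\eta\|-4\lambda(k)^{1/2}\big)_+
\le(\pi k)^{1/2}2^ke^{-4\lambda(k)}.
\]
There are at most $e^{\lambda(k)}$ such sets, and $\lambda(k)\ge k$. Hence
$\E\Delta\lesssim1$. Comparing the criterion \eqref{pen} at $\hat I$ and at $S$, we get
$|\Pj_{S\setminus\hat I}Y|+8p(|\hat I|)\le|\Pj_{\hat I}\eta|+8p(|S|)$. Consequently,
\begin{align*}
|\hat\theta^{\rm pen}-\theta|
&\le|\Pj_{\hat I}\eta|+|\Pj_{S\setminus\hat I}Y|+|\Pj_S\eta|\\
&\le2|\Pj_{\hat I}\eta|-8p(|\hat I|)+8p(|S|)+|\Pj_S\eta|\le3\Delta+12p(s).
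\end{align*}
Thus $\E_\theta L(\theta,\hat\theta^{\rm pen})\lesssim Kp(s)$, and \eqref{E2} settles the
case $K\le n^{1/2}$.

Now let $K>n^{1/2}$, $u=K^2/n$ and $w=1/(Kn)$. Then $u>1$ and
$t(w)\lesssim\log^{1/2}(eK)$, so Lemma \ref{lem1} bounds the risk by a constant times
\[
n\log^{1/2}(eK/n^{1/2})+Ks/u+s\log^{1/2}(eK).
\]
The first term equals $\aR R(1)\le\aR R(s)$. The third is at most $R(s)$ by \eqref{E1}.
For the second, $s\le p(s)$ and \eqref{E2} give
\[
\frac{Ks}{uR(s)}\le\frac{n}{K\log^{1/2}(eK)}\le\frac1{\psi(K/n)}\le\aR,
\]
where the middle inequality holds because $|\log(K/n)|\le\log K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We first prove the lower bound. By Theorem \ref{th1}, $A(\PN)\gtrsim1$. We apply \eqref{LB}
in case (N), using that $\cosh x-1\le x^2$ on $[0,1]$, and that
$\psi(K/n)\le K\Lambda^{1/2}/n$ for $K\le n$.

If $K<n^{1/2}$, take $\eps=1$ and $\mu=(\nu/n)^{1/4}\le1$, with $\nu$ from \eqref{nuD}.
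Then $V\le e^\nu=en^{1/2}/K$. The two entries of the minimum are
$\gtrsim n^{1/2}\Lambda^{-1/2}$ and $\gtrsim K\Lambda^{-1/2}$, so that
$A(\PN)\gtrsim\mu K\Lambda^{-1/2}=\aN-1$.

If $n^{1/2}\le K\le n^{3/4}$, take $\eps=n/K^2$ and $\mu=K/n^{3/4}$. Then $V\le e$, and both
entries are $\gtrsim(n/K)\Lambda^{-1/2}$. This gives $A(\PN)\gtrsim n^{1/4}\Lambda^{-1/2}$.

If $K>n^{3/4}$, take $\frac52\mu^2=\log(eK/n^{3/4})$ and $\eps=n^{-1/2}e^{-\mu^2/2}$. Again
$V\le e$, as $\cosh x\le e^x$ for $x\ge0$. The second entry equals
$n^{1/4}/(e\log^{1/2}(eK))$, which is $\gtrsim1/\psi(K/n)$ by \eqref{E3}. The lower bound
follows.

We turn to the upper bound. If $K>n^{7/8}$, then $\hat\theta^{\rm N}$ is the estimator of
Theorem \ref{th1} for $s=n$. Its risk is $\lesssim R(n)$ on all of $\mathbb{R}^n$, and
$R(n)/R(1)=\log^{1/2}(eK)/\psi(K/n)\lesssim\aN$ because $K/n^{3/4}\ge K^{1/7}$.

From now on, $K\le n^{7/8}$. We will use the two relations
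\begin{equation}
\label{Bbound}
\frac{B}{\log^{1/2}(eB)}\lesssim\aN,\qquad\qquad
\Lambda^{1/2}\lesssim\aN\quad\text{if }K\ge n^{3/8}.
\end{equation}
For $K<n^{3/8}$ we have $B=1$, and the first relation is clear. For $K\ge n^{3/8}$, let
$B'=\min\{K/n^{1/4},n^{1/4},n/K\}$. Then $B'\ge\max\{B,n^{1/8}\}$ and
$\aN\ge B'\Lambda^{-1/2}$. Both relations follow, since $x/\log^{1/2}(ex)$ increases on
$[1,\infty)$ and $\log(eB')\ge\Lambda/8$.

The vectors $Y'$ and $Y''$ are independent with law $\mathrm{N}(\theta/\sqrt2,I_n)$. The
loss is convex and positively homogeneous, so the risk of \eqref{thetaN} is at most
$\sqrt2\,\E L(\theta/\sqrt2,\delta_{\hat u,\hat w}(Y'))$. We rename $\theta/\sqrt2$ as
$\theta$, which is still in $\ell_0[s]$, and apply Lemma \ref{lem1} conditionally on $Y''$.
It then suffices to prove that
\begin{equation}
\label{goal}
\E\big[nh(\hat u)+G(\hat u)+H(\hat w)\big]\lesssim\aN R(s).
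\end{equation}

A normal integral gives $\E T=q$. The summands of $T$ are independent and range over an
interval of length $\sqrt2$. Hence $\mathrm{Var}(T)\le n$ and, by the Hoeffding inequality,
\begin{equation}
\label{hoeff}
\Pb\big(\pm(T-q)\ge x\big)\le e^{-x^2/n},\qquad x\ge0.
\end{equation}
From the variance bound and $q\le\hat q+|T-q|$, we obtain
\begin{equation}
\label{qhat}
\E\hat q\le s+2n^{1/2},\qquad\E\hat q^{\,2}\le s^2+2n,\qquad\E(q/\hat q)\le2 .
\end{equation}
Below, terms with a factor $q$ are understood to vanish if $q=0$.

\emph{Step 1: the term $H(\hat w)$.} By \eqref{qhat}, $Kn\,\E\hat w\le3s$. Further,
$t(\hat w)^2\le8\log(Kn/\hat q)\le8(\log(Kn/q)+q/\hat q)$. The Jensen inequality,
\eqref{qhat} and \eqref{E1} yield
\[
q\,\E t(\hat w)\lesssim q\log^{1/2}(eKn/q)\le s\log^{1/2}(eKn/s)\le R(s).
\]
Hence $\E H(\hat w)\lesssim R(s)$.

\emph{Step 2: the term $G(\tilde u)$.} By \eqref{qhat},
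$\E G(\tilde u)\le K\,\E(q/\tilde u)\le2nB$. On the other hand,
$\log_+(1/\tilde u)\le\log_+(n/(Kq))+\log B+q/\hat q$. The function
$x(1+\log_+(1/x))^{1/2}$ is increasing, and $Kq/n\le v$. So the Jensen inequality also gives
\[
\E G(\tilde u)\lesssim nv\big(1+\log_+(1/v)\big)^{1/2}\log^{1/2}(eB)
\le\max\{1,v\}\,R(s)\log^{1/2}(eB).
\]
If $v>B^{1/2}$, use the first bound together with $R(s)\ge n\log^{1/2}(eB^{1/2})$.
If $v\le B^{1/2}$, use the second bound together with $\log(eB)\le2B^{1/2}$. In both cases,
by \eqref{Bbound},
\[
\E G(\tilde u)\lesssim\frac{B}{\log^{1/2}(eB)}R(s)\lesssim\aN R(s).
\]

\emph{Step 3: the margin for $K\ge n^{1/2}$.} Put $u_0=K/(n^{1/2}B)$. The function $h$ is
increasing, concave and subadditive, so for every $K\le n^{7/8}$ we get from \eqref{qhat}
\begin{equation}
\label{margin}
n\,\E h(\tilde u)\le nh(v)+2nh(u_0)\le2R(s)+2nh(u_0).
\end{equation}
If $n^{1/2}\le K\le n^{3/4}$, then $u_0=K/n^{3/4}\le1$ and
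$nh(u_0)/R(1)=2n^{1/4}/\log^{1/2}(en/K)\lesssim\aN$. If $K>n^{3/4}$, then
$u_0=(K/n^{3/4})^2>1$, and again $nh(u_0)/R(1)\lesssim\aN$. Since $\hat u=\tilde u$ for
$K\ge n^{1/2}$, this proves \eqref{goal} in that range.

\emph{Step 4: the margin for $K<n^{1/2}$, on the event $\{T\ge D\}$.} On this event,
$\hat u=\tilde u$ and $\hat q=T$. If $s\ge D/2$, then $s\ge n^{1/2}$ and $u_0\le v$, so
\eqref{margin} gives $n\,\E h(\tilde u)\le6R(s)$. If $s<D/2$, then $\E T^2\le s^2+n\le D^2$.
By the Cauchy--Schwarz inequality and \eqref{hoeff},
\[
\E\big[T1\{T\ge D\}\big]\le De^{-D^2/(8n)}\le7n^{1/2}e^{-4\nu}\le7K^4n^{-3/2}\le7B^2 .
\]
As $h(u)\le2u$, it follows that $n\,\E[h(\hat u)1\{T\ge D\}]\le14KB$. Moreover,
\[
R(s)\ge R(1)\ge K(\Lambda/2)^{1/2}\gtrsim K\log^{1/2}(eB).
\]
By \eqref{Bbound}, $KB\lesssim\aN R(s)$, as required.

\emph{Step 5: the event $\{T<D\}$ for $K<n^{1/2}$.} Here $\hat u=1/n$, so that
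$nh(\hat u)=2\le2R(s)$. Put $m=\min\{s,D\}$. We claim that $q\,\Pb(T<D)\le2m$. This is clear
if $q\le2D$. If $q>2D$, then $m=D$, and \eqref{hoeff} gives
$q\,\Pb(T<D)\le qe^{-q^2/(4n)}\le n^{1/2}\le D$. Consequently,
\begin{equation}
\label{last}
G(1/n)\,\Pb(T<D)\lesssim K(sm)^{1/2}+Km\Lambda^{1/2}.
\end{equation}
If $v\le1$, the first term on the right is at most $Ks\le R(s)$. If $1<v\le K$, then
\[
\frac{K(sm)^{1/2}}{R(s)}\le\Big(\frac{KD}{n}\cdot\frac{v}{\log(ev)}\Big)^{1/2}
\lesssim\frac{K\nu^{1/4}}{n^{1/4}\log^{1/2}(eK)} .
\]
The last expression is $\lesssim1$ for $K\le n^{1/8}$. For $K>n^{1/8}$ it is $\lesssim\aN$,
because then $\log(eK)\ge\Lambda/8$.

For the second term in \eqref{last}, note that
$Km/n\le KD/n=7\nu^{1/2}e^{1-\nu}\le20e^{-\nu/2}$. Since $\psi$ increases and $\psi(x)/x$
does not,
\[
\frac{R(s)}{Km}\ge\frac{\psi(Km/n)}{Km/n}\ge\frac{\psi(e^{-\nu/2})}{20e^{-\nu/2}}
\gtrsim\nu^{1/2}.
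\]
So the second term is $\lesssim(\Lambda/\nu)^{1/2}R(s)$. If $K<n^{3/8}$, then
$\Lambda/\nu\le8$. Otherwise $(\Lambda/\nu)^{1/2}\le\Lambda^{1/2}\lesssim\aN$ by
\eqref{Bbound}.

Steps 1, 2, 4 and 5 together prove \eqref{goal} for $K<n^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If $K<n^{3/8}$, then $\nu\asymp\Lambda$, and so $\aN\asymp1+K/(n\Lambda)^{1/4}$.
If $n^{3/8}\le K\le n$, then $\aN\gtrsim\Lambda^{1/2}$. This follows from \eqref{Bbound}
for $K\le n^{7/8}$, and from $\psi(K/n)\le1$ for larger $K$. Hence (ii) holds. For (i), use
the formula for $\aR$ if $K\le n^{1/2}$, and $A(\cP)\ge A(\PN)\gtrsim\Lambda^{1/2}$ if
$n^{1/2}<K\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
(i) Take $c$ from Lemma \ref{lem2}. Whenever the second assertion of that lemma applies, it
forces $MR(1)\ge cn\mu$ or $MR(n)\ge cKn\eps\mu$. For $K\le n$ we have
$R(1)\le K\Lambda^{1/2}$ and $R(n)\le n\Lambda^{1/2}$, so that
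\[
M\gtrsim\Lambda^{-1/2}\mu\min\{n/K,\ K\eps\}.
\]
For $\PW$, take $\mu=1$, so that $\eps=1/(3e)$. For $\PN$, let $\mu$ be the point of
$[n^{-1/4},1]$ closest to $K/n^{3/4}$, and take $\eps=n^{-1/2}\mu^{-2}$. In both cases
$\mu\le1$, $V\le e$ and $n\eps\ge1/9$. Substituting these values gives the stated bounds.

(ii) We use the construction from case (W) of Lemma \ref{lem2} with $\mu^2=\log(3n/s)$, so
that $\eps=s/(9n)$. Under $\Q$, the vector $Y$ has the law $\Q_0$. The assumption and the
first inequality in \eqref{dom} therefore give $\Q(\hat\theta\ne0)\le1/80$.

Let $N$ be the number of nonzero coordinates of $\theta$, and $N_+$ the number of positive
ones. By the Markov inequality,
\[
\E_\Q\big[N_+1\{N\le s\}\big]=\frac{n\eps}2\,\Pb\big(\mathrm{Bin}(n-1,\eps)\le s-1\big)
\ge\frac s{18}\cdot\frac89=\frac{4s}{81}.
\]
The variable in brackets is at most $s$, so
$\Q(N_+\ge s/50,\,N\le s)\ge\frac4{81}-\frac1{50}\ge\frac1{40}$. Hence, with
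$\Q$-probability at least $1/80$, we have $\theta\in\ell_0[s]$, $N_+\ge s/50$ and
$\hat\theta=0$. On this event,
\[
\rho(\theta-\hat\theta)\ge\tau\mu N_+\ge p(s)/100 .
\]
It remains to apply the second inequality in \eqref{dom} to the indicator of this event.
\end{proof}

\end{document}
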